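# The Optimal Convergence Factor of Local Hermitian and Skew-Hermitian Splitting Methods for Generalized Saddle Point Problems with Convex Field-of-Values Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan and Zheng extended the generalized local Hermitian and skew-Hermitian splitting (GLHSS) iteration to non-Hermitian generalized saddle point problems and asked how it can be made optimal [J. Comput. Math. 32 (2014) 312–331]. We determine the best worst-case convergence factor attainable by any deterministic method that uses the blocks in the same order. The field of values of the preconditioned leading block may be confined to any compact convex set $\Omega$, other than a point, that lies in the open right half-plane and is symmetric about the real axis. The joint field of values of the preconditioned pair $(BB^*,C)$ may be confined to any compact convex set $\Sigma$ in the nonnegative quadrant that excludes the origin and allows $B\neq0$. The optimal factor is given by a $3\times3$ determinant built from one ellipse inscribed in $\Omega$ and two points of $\Sigma$. A stationary multistep GLHSS iteration attains it with one solve for each preconditioner per step. When the dimension is unrestricted, the upper and lower error bounds agree up to a constant factor at every step.

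## 1. Introduction

We study the block linear system
$$
\mathcal A z\equiv\begin{bmatrix}A&B^*\\-B&C\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}f\\g\end{bmatrix}\equiv r,\tag{1.1}
$$
in which $A\in\mathbb C^{n\times n}$, $B\in\mathbb C^{m\times n}$, and $C\in\mathbb C^{m\times m}$ is Hermitian positive semi-definite. We write $A=H+S$, where $H$ is Hermitian positive definite and $S$ is skew-Hermitian. Linearized flow problems and mixed finite element methods are typical sources of such systems; see [4].

The Hermitian and skew-Hermitian splitting iteration of Bai, Golub and Ng [1] requires solves with shifts of both $H$ and $S$. Uzawa-type methods [5] and the local splitting methods of Jiang and Cao [11] and Zhu [22] avoid the skew-Hermitian solve. Fan and Zheng [9] carried the local methods over to $C\ne0$ in the form
$$
\begin{cases}x_{k+1}=x_k+(Q_1+H)^{-1}(f-Ax_k-B^*y_k),\\ y_{k+1}=y_k+Q_2^{-1}\big((B-Q_3)x_{k+1}+Q_3x_k-Cy_k+g\big).\end{cases}\tag{1.2}
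$$
Their convergence conditions assume that $C$ is a multiple of $Q_2$, and they involve the eigenvectors of the iteration matrix. The optimal choice of parameters was left open. Behind that question lies a more basic one: given what is known about the blocks, how fast can any iteration made of such sweeps converge?

For polynomial methods in a single matrix, the best factor is a value of a Green's function [3, 8]. Explicit factors are also classical for $H+S$ preconditioned by $H$ [20], and for Hermitian saddle point problems with exact solves [2]. For coupled problems without exact solves, the closest results come from optimization:

- Zhang, Hong and Zhang [21] proved lower bounds when both diagonal blocks are definite.
- Chen and Wei [7] accelerated splittings with an explicit skew-symmetric part.
- Salim et al. [19], Kovalev and Borodich [14], and Li and Grigas [15] took the smallest singular value of $B$ into account.
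- Kovalev et al. [13] treated nonsymmetric monotone operators under consensus constraints.

These works allow nonlinear problems, but for the coupled classes they determine the number of steps per digit only up to constant factors. Such a factor changes the error bound by an amount exponential in the number of steps.

We find the exact factor $\rho_*(\Omega,\Sigma)$ for (1.1) whenever the information consists of two convex sets as in Assumption 2.1. No commutativity among $H$, $S$, $B$ and $C$ is required. Theorem 2.1 gives a multistep form of (1.2) with error at most $K_2\rho_*^k\|r\|$ after $k$ sweeps. Theorem 4.1 shows that every deterministic sweep method has error at least $K_1\rho_*^k\|r\|$ on some sufficiently large problem of the class. Two features of the answer deserve mention. It depends on $\Omega$ only through *inscribed* ellipses, whereas Chebyshev iteration [16] uses a circumscribed one. Also, in the setting of [9], a lower bound on the singular values of $B$ gives no gain at all until it passes an explicit threshold.

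Section 2 defines $\rho_*$, constructs the iteration and proves its convergence. Section 3 works out three special cases. Section 4 proves optimality, and Section 5 concludes.

## 2. The Multistep GLHSS Iteration Method

Let $P\in\mathbb C^{n\times n}$ and $Q\in\mathbb C^{m\times m}$ be Hermitian positive definite preconditioners. The choice $P=H$, $Q=C$ corresponds to [9]. Except in Algorithm 2.1, we replace $A,B,C$ by
$$P^{-1/2}AP^{-1/2},\qquad Q^{-1/2}BP^{-1/2},\qquad Q^{-1/2}CQ^{-1/2},$$
and scale $z$ and $r$ accordingly. In the original variables, errors are thus measured in the norm of $\operatorname{diag}(P,Q)$ and right-hand sides in the dual norm.

**Assumption 2.1.** The set $\Omega\subset\{\operatorname{Re}\xi>0\}$ is compact, convex, symmetric about the real axis, and not a single point. The set $\Sigma\subset[0,\infty)^2$ is compact and convex, does not contain $(0,0)$, and contains a point $(\sigma,c)$ with $\sigma>0$.

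The class $\mathcal P(\Omega,\Sigma)$ consists of all systems (1.1), of all sizes, such that
$$
x^*Ax\in\Omega,\qquad (y^*BB^*y,\ y^*Cy)\in\Sigma\qquad\text{for all unit vectors }x,y.\tag{2.1}
$$

Let $\mathcal E$ be the compact convex set of triples $(\mu,d,s)$ with $d,s\ge0$ for which the ellipse $\mu+d\cos\varphi+is\sin\varphi$ lies in $\Omega$. Take such a triple, two points $(a,c_a),(b,c_b)\in\Sigma$, and $\theta\in[0,1]$. For $\gamma\ge0$ put
$$
M_\pm=\mu\pm(d\cosh\gamma+s\sinh\gamma),\qquad \eta=d\sinh\gamma+s\cosh\gamma,
$$
$$
\alpha=\sqrt a\cosh\tfrac\gamma2,\qquad\beta=\sqrt b\sinh\tfrac\gamma2,\qquad\chi=c_a\cosh^2\tfrac\gamma2-c_b\sinh^2\tfrac\gamma2,
$$
and
$$
\Phi=\det\begin{bmatrix}M_+&\theta\eta&\alpha\\-\theta\eta&M_-&\beta\\-\alpha&\beta&\chi\end{bmatrix}
=\chi(M_+M_-+\theta^2\eta^2)+\alpha^2M_--\beta^2M_+-2\alpha\beta\theta\eta.\tag{2.2}
$$
Let $\psi(\gamma)$ be the minimum of $\Phi$ over $\mathcal E\times\Sigma\times\Sigma\times[0,1]$. We define
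$$
\gamma_*=\text{the smallest positive zero of }\psi,\qquad\rho_*=e^{-\gamma_*}.\tag{2.3}
$$

To see that $\gamma_*$ exists, let $\gamma_\Omega>0$ be the smallest $\gamma$ at which $M_-=0$ for some ellipse in $\mathcal E$. The function $\psi$ is continuous and $\psi(0)>0$. That ellipse, with $\theta=0$ and $b>0$, gives $\psi(\gamma_\Omega)<0$. Hence $0<\gamma_*<\gamma_\Omega$, and at $\gamma=\gamma_*$ every ellipse has $M_->0$.

We shall use the abbreviations
$$\Delta=M_+M_-+\theta^2\eta^2,\qquad X_1=\alpha M_--\beta\theta\eta,\qquad X_2=\beta M_++\alpha\theta\eta,$$
which satisfy
$$
M_+X_1+\theta\eta X_2=\alpha\Delta,\qquad M_-X_2-\theta\eta X_1=\beta\Delta,\qquad\Phi=\chi\Delta+\alpha X_1-\beta X_2.\tag{2.4}
$$

The first lemma turns an extremal ellipse into barycentric coordinates on $\Omega$. Extremal inscribed ellipses are familiar from polynomial inequalities on convex bodies [6], and the use of contact points goes back to John [12].

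**Lemma 2.1.** *Let $-1<q<1$, and let $(\mu,d,s)$ maximize*
$$J_q=(1+q^2)d+(1-q^2)s-2q\mu$$
*over $\mathcal E$. Put $\mu_0=\mu-q(d-s)$ and $d_0=(1-q^2)d+(1+q^2)s$. Then $d_0>0$. Moreover, there are at most six points $\omega_j$ on the unit circle, and real affine functions $\ell_j$ of $(\operatorname{Re}\xi,\operatorname{Im}\xi)$, such that for $\xi\in\Omega$*
$$
\ell_j(\xi)\ge0,\qquad\sum_j\ell_j(\xi)=1,\qquad\sum_j\frac{\ell_j(\xi)}{\omega_j-q}=\frac{\xi-\mu_0}{d_0}.\tag{2.5}
$$

*Proof.* Suppose $d=s=0$. If $\Omega$ is a vertical segment, increasing $s$ increases $J_q$. Otherwise one of the triples $(\mu\pm\varepsilon,\varepsilon,0)$ lies in $\mathcal E$, and it increases $J_q$ by $(1\mp q)^2\varepsilon$. So $d_0>0$.

If $\Omega$ is a possibly degenerate rectangle with sides parallel to the axes, the only maximizer consists of its centre and half-widths, because $1+q^2>2|q|$. Then (2.5) is checked directly with
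$$
\ell=\frac{(1-q^2)\big(d\pm(\operatorname{Re}\xi-\mu)\big)}{2d_0}\ \text{ at }\omega=\pm1,\qquad
\ell=\frac{(1+q^2)(s\pm\operatorname{Im}\xi)}{2d_0}\ \text{ at }\omega=\mp i.\tag{2.6}
$$
This covers every $\Omega$ with empty interior, so assume now that $\Omega$ has interior points.

Parametrize the ellipse by $\xi(\zeta)=\mu+\frac{d+s}2\zeta+\frac{d-s}2\bar\zeta$, $|\zeta|=1$. It lies in $\Omega$ exactly when
$$\operatorname{Re}(g\,\xi(\zeta))\le\max_{\xi\in\Omega}\operatorname{Re}(g\xi)\qquad\text{for all }|g|=|\zeta|=1 .$$
Allowing negative $d$ or $s$ does not change the maximum of $J_q$. These linear constraints on $(\mu,d,s)\in\mathbb R^3$ are indexed continuously by a compact set, and a real interior point of $\Omega$ satisfies them strictly. By John's multiplier rule [12] and Carathéodory's theorem, $J_q$ is therefore a nonnegative combination of at most three active constraint functionals.

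Absorb the multipliers into $g$, and replace each pair $(g,\zeta)$ by $(g/2,\zeta)$ and $(\bar g/2,\bar\zeta)$. Since $\Omega$ is symmetric, we obtain at most six pairs $(g_j,\zeta_j)$ such that
$$h_j(\xi):=\operatorname{Re}\big(g_j(\xi(\zeta_j)-\xi)\big)\ge0\quad\text{on }\Omega,$$
$$\sum g_j=-2q,\qquad\sum g_j\zeta_j=2,\qquad\sum g_j\bar\zeta_j=2q^2 .$$
It follows that, for some constants $k_0,k_1$,
$$
\sum h_j(\xi)=k_0+q(\xi+\bar\xi),\qquad\sum\zeta_jh_j(\xi)=k_1-\xi-q^2\bar\xi.\tag{2.7}
$$

The function $h_j(\xi(\zeta))$ is a nonnegative trigonometric polynomial of degree at most one that vanishes at $\zeta_j$. It therefore equals $\kappa_j|\zeta-\zeta_j|^2$ for some $\kappa_j\geq 0$. Substitute $\xi=\xi(\zeta)$ in (2.7). The coefficient of $\bar\zeta$ in the first identity and that of $\zeta$ in the second give
$$\sum\kappa_j\zeta_j=-qd,\qquad 2\sum\kappa_j=(d+s)+q^2(d-s).$$
The constant terms then give $k_0=(d+s)+q^2(d-s)-2q\mu$ and $k_1=(1+q^2)\mu-2qd$. Inserting these values in (2.7), we find
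$$
\sum(\zeta_j+q)h_j(\xi)=(1-q^2)(\mu_0-\xi),\qquad\sum|\zeta_j+q|^2h_j(\xi)=(1-q^2)d_0 .
$$
Thus (2.5) holds with $\omega_j=-\bar\zeta_j$ and $\ell_j=|\zeta_j+q|^2h_j/((1-q^2)d_0)$. ∎

Next we choose the scalar parameters. For $\gamma>0$ and $\tau\ge0$ set
$$\rho=e^{-\gamma},\qquad t=\tanh\frac\gamma2=\frac{1-\rho}{1+\rho},\qquad q=\rho\,\frac{1-\tau}{1+\tau}.$$
Let $(\mu,d,s)$ maximize $J_q$. Then $\eta>0$ by Lemma 2.1. We call these parameters *admissible* if $M_--\tau\eta>0$ and the numbers
$$
\Lambda=\tau M_++\eta,\qquad p_1=\frac\tau\Lambda,\qquad p_2=\frac1{M_--\tau\eta},\qquad L=\max_{(\sigma,c)\in\Sigma}(p_2\sigma+c)
$$
satisfy
$$
t^2L\le\min_{(\sigma,c)\in\Sigma}(p_1\sigma+c).\tag{2.8}
$$
In that case $0\le p_1\le1/M_+<1/M_-\le p_2$.

**Lemma 2.2.** *Under Assumption 2.1 there are admissible parameters with $\gamma\ge\gamma_*$.*

*Proof.* First let $\sigma>0$ on $\Sigma$. Take $\gamma=\gamma_*$ and a minimizer of $\Phi$. Then $\Phi=0$, the numbers $\alpha,\beta,\Delta,X_2$ are positive, and $\Phi$ is smooth near the minimizer. Differentiating (2.2) and using $\chi\Delta=\beta X_2-\alpha X_1$ gives
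$$
\frac{\partial\Phi}{\partial M_+}=-\frac{X_1^2}\Delta,\quad\frac{\partial\Phi}{\partial M_-}=\frac{X_2^2}\Delta,\quad\frac{\partial\Phi}{\partial(\theta\eta)}=-\frac{2X_1X_2}\Delta,\quad
\frac{\partial\Phi}{\partial\alpha}=2X_1,\quad\frac{\partial\Phi}{\partial\beta}=-2X_2,\quad\frac{\partial\Phi}{\partial\chi}=\Delta.\tag{2.9}
$$
Each group of variables ranges over a convex set, and so minimizes the corresponding linearization of $\Phi$.

*The variable $\theta$.* If $X_1<0$, then $\theta\eta>0$ and decreasing $\theta$ would decrease $\Phi$. Hence $\tau:=X_1/X_2\ge0$. If $\tau>0$ and $\eta>0$, then $\theta=1$. If $\eta=0$, we may take $\theta=1$. Thus $\tau\theta=\tau$.

*The ellipse.* It minimizes over $\mathcal E$ the linear function
$$M_--\tau^2M_+-2\tau\eta=-\frac{(1+\tau)^2}{2\rho}J_q ,$$
so it maximizes $J_q$. From (2.4) we now get $p_1=X_1/(\alpha\Delta)$ and $p_2=X_2/(\beta\Delta)>0$.

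*The two points.* By (2.9), the point $(a,c_a)$ minimizes $p_1\sigma+c$ on $\Sigma$, and $(b,c_b)$ maximizes $p_2\sigma+c$. The last identity in (2.4) becomes
$$0=(p_1a+c_a)\cosh^2\tfrac\gamma2-(p_2b+c_b)\sinh^2\tfrac\gamma2 ,$$
which is (2.8) with equality.

For general $\Sigma$, apply this to $\Sigma+(\varepsilon,0)$ and let $\varepsilon\downarrow0$. Along a subsequence the numbers $\gamma<\gamma_\Omega$ and $q$, and the ellipses, converge. The limit $\gamma$ is a zero of $\psi$, so $\gamma\ge\gamma_*$ and $|q|\le\rho<1$. The limit ellipse maximizes $J_q$ and hence has $\eta>0$. Since $\tau\eta<M_-$, the numbers $\tau$ are bounded. The numbers $p_1\le1/M_+$ are bounded as well. As $\Sigma$ has a point with $\sigma>0$, (2.8) then bounds $p_2$. A further subsequence thus converges to admissible parameters. ∎

Fix admissible parameters, and take $\ell_j,\omega_j$ from Lemma 2.1. Define $\ell_j(A)$ by substituting $I,H,-iS$ for $1,\operatorname{Re}\xi,\operatorname{Im}\xi$. For $|w|<1$ put
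$$
v=\frac{1-w}{1+w},\qquad e=\frac{v-\tau t}{v+\tau t},\qquad D(w)=\sum_j\frac{\ell_j(A)}{\omega_j-w},
$$
$$
\widehat A(w)=\frac{t\Lambda+v/p_2}{v+\tau t}\,I+\frac{2tv(\Lambda-\tau/p_2)}{(v+\tau t)^2}\,wD(we).\tag{2.10}
$$
Here $\operatorname{Re}v>0$ and $|e|\le1$, so $\widehat A$ is analytic in the unit disc. Also $\widehat A(0)$ is a positive multiple of $I$. With $\delta_\pm=(1-w)\pm\tau t(1+w)$, a common denominator in (2.10) is $\delta_+\prod_j(\omega_j\delta_+-w\delta_-)$. Hence
$$
\widehat A(\rho\zeta)=\frac{\pi^P(\zeta)I+\pi^H(\zeta)H+\pi^S(\zeta)S}{\pi(\zeta)},
$$
where the four scalar polynomials have degree at most 13 and do not depend on the matrices. Writing subscripts for their coefficients, we normalize $\pi_0=1$. Then $\pi_0^P>0$ and $\pi_0^H=\pi_0^S=0$.

**Algorithm 2.1 (multistep GLHSS method, in the original variables).** Set $x_j=0$ and $y_j=0$ for $j\le0$. For $k=0,1,2,\dots$ compute
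$$
\begin{cases}
\displaystyle\pi_0^PPx_{k+1}=\sum_{j=0}^k\pi_j(f-B^*y_{k-j})-\sum_{j=1}^k(\pi_j^PP+\pi_j^HH+\pi_j^SS)x_{k+1-j},\\[2mm]
\displaystyle y_{k+1}=y_k+\rho^2(y_k-y_{k-1})+\frac{(1+\rho)^2}L\,Q^{-1}(Bx_{k+1}-Cy_k+g).
\end{cases}\tag{2.11}
$$
With $z_k=(x_k,y_{k-1})$, the output after $k$ steps is $\hat z_k=(z_k-\rho^2z_{k-2})/(1-\rho^2)$.

Only terms with $j\le13$ occur. A step costs one solve with $P$, one with $Q$, and one product with each of $H,S,B^*,B,C$. The second line is a second-order Richardson step [10].

We call a matrix function *positive* if it is analytic in the unit disc and its Hermitian part, denoted by $\operatorname{Re}$, is positive semi-definite there. The change of variable in the next proof is a form of Richards' transformation [18].

**Lemma 2.3.** *Let the field of values of $A$ lie in $\Omega$. Then $\widehat A(\rho)=A$, the inverse $M(w)=\widehat A(w)^{-1}$ exists for $|w|<1$, and both $(M-p_1I)/v$ and $v(p_2I-M)$ are positive.*

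*Proof.* For a unit vector $x$ we have $x^*\ell_j(A)x=\ell_j(x^*Ax)$. So (2.5) gives
$$\ell_j(A)\succeq0,\qquad\sum\ell_j(A)=I,\qquad D(q)=(A-\mu_0I)/d_0 .$$
At $w=\rho$ we have $v=t$ and $we=q$. The definitions also give
$$\frac{\Lambda+1/p_2}{1+\tau}=\mu_0,\qquad\frac{2\rho(\Lambda-\tau/p_2)}{(1+\tau)^2}=d_0 .$$
Hence $\widehat A(\rho)=\mu_0I+d_0D(q)=A$.

The function
$$Z(w)=I+2wD(w)=\sum_j\ell_j(A)\frac{\omega_j+w}{\omega_j-w}$$
is positive, and $Z(0)=I$. By Schwarz's lemma, $(Z-I)(Z+I)^{-1}=w\Theta(w)$ with $\Theta$ analytic and $\|\Theta\|\le1$. Equivalently, $D=\Theta(I-w\Theta)^{-1}$. Put $\Gamma(w)=w\Theta(we)$. Then
$$\|\Gamma(w)\|\le|w|<1,\qquad wD(we)=\Gamma(I-e\Gamma)^{-1}.$$
Consequently $Y=p_2t\Lambda(I+\Gamma)(I-\Gamma)^{-1}$ has positive definite Hermitian part, and (2.10) becomes
$$
\widehat A=\frac{(t\Lambda+v/p_2)I+(t\Lambda-v/p_2)\Gamma}{v+\tau t}\,(I-e\Gamma)^{-1}=(Y+vI)(p_1Y+p_2vI)^{-1}.
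$$
So $\widehat A$ is invertible, with $M=p_1I+(p_2-p_1)v(Y+vI)^{-1}$. Therefore
$$
(M-p_1I)/v=(p_2-p_1)(Y+vI)^{-1},\qquad v(p_2I-M)=(p_2-p_1)(Y^{-1}+v^{-1}I)^{-1}.
$$
Both functions are positive, since inversion preserves a positive definite Hermitian part. ∎

**Theorem 2.1.** *Let Assumption 2.1 hold and fix admissible parameters. There is a constant $K_2$, depending only on these parameters and on $\Omega,\Sigma$, such that every system in $\mathcal P(\Omega,\Sigma)$ satisfies $\|\mathcal A^{-1}\|\le K_2$ and*
$$\|\hat z_k-z\|\le K_2\,\rho^k\|r\|\qquad(k\ge1).$$
*With the parameters of Lemma 2.2, $\rho\le\rho_*$.*

*Proof.* Define
$$
\phi(w)=L\frac{v^2-t^2}{1-v^2}=\frac{L(\rho-w)(1-\rho w)}{(1+\rho)^2w},\qquad
\mathcal K(w)=\begin{bmatrix}\widehat A(w)&B^*\\-B&C+\phi(w)I\end{bmatrix}.
$$
Then $\mathcal K(\rho)=\mathcal A$, and (2.11) is the identity of formal series
$$
\mathcal K(\rho\zeta)\sum_{k\ge0}z_{k+1}\zeta^k=\frac r{1-\zeta}.\tag{2.12}
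$$
We shall show that $(1-w^2)\mathcal K(w)^{-1}=\sum_{j\ge0}T_jw^j$ with $\|T_j\|$ bounded uniformly in $j$ and over the class.

By (2.1) and (2.8), the matrices
$$E_1=p_1BB^*+C-t^2LI,\qquad E_2=LI-p_2BB^*-C$$
are positive semi-definite. Hence $E=E_1/v+vE_2$ is positive. By Lemma 2.3, so is $F=(M-p_1I)/v+v(p_2I-M)$. Put $h=1/v-v=4w/(1-w^2)$. The Schur complement of $\mathcal K$ satisfies
$$
h\,(BMB^*+C+\phi I)=BFB^*+E=:G.\tag{2.13}
$$
The function $G$ is positive and $G(0)=(1-t^2)LI$. By the minimum principle for harmonic functions, $\operatorname{Re}G\succ0$ throughout the disc. So $G$ is invertible there, and
$$
\mathcal K^{-1}=\begin{bmatrix}M-hMB^*G^{-1}BM&-hMB^*G^{-1}\\hG^{-1}BM&hG^{-1}\end{bmatrix}\tag{2.14}
$$
is analytic in the disc.

Consider next
$$
\mathcal G=\begin{bmatrix}F-FB^*G^{-1}BF&FB^*G^{-1}\\-G^{-1}BF&G^{-1}\end{bmatrix}.
$$
Given $u=(u_1,u_2)$, let $y'=G^{-1}(u_2-BFu_1)$ and $x'=u_1+B^*y'$. Then $\mathcal Gu=(Fx',y')$ and $u_2=BFx'+Ey'$, whence
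$$\operatorname{Re}(u^*\mathcal Gu)=\operatorname{Re}(x'^*Fx')+\operatorname{Re}(y'^*Ey')\ge0 .$$
So $\mathcal G$ is positive. For $j\ge1$ and $0<\varrho<1$, its Taylor coefficients satisfy
$$\mathcal G_j\varrho^j=\frac1\pi\int_0^{2\pi}\operatorname{Re}\mathcal G(\varrho e^{i\varphi})\,e^{-ij\varphi}\,d\varphi .$$
The Cauchy–Schwarz inequality gives Carathéodory's bound $\|\mathcal G_j\|\le2\|\mathcal G(0)\|$. This bound is uniform over the class, because $F(0)=(p_2-p_1)I$, $G(0)=(1-t^2)LI$ and $\|B\|^2\le\max_\Sigma\sigma$.

Now put $R=hM=F-(p_2v-p_1/v)I$. The four blocks in (2.14) are
$$(R-RB^*G^{-1}BR)/h,\qquad-RB^*G^{-1},\qquad G^{-1}BR,\qquad hG^{-1}.$$
The function $(1-w^2)(p_2v-p_1/v)$ is a polynomial. Each block of $w(1-w^2)\mathcal K^{-1}$ is therefore a finite sum of terms of one kind: a fixed scalar polynomial times $I$ or a block of $\mathcal G$, possibly multiplied by $B$ or $B^*$. This proves the bound on $T_j$.

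Finally, (2.12) gives
$$\hat z_k=\frac1{1-\rho^2}\sum_{j<k}T_j\rho^jr,\qquad\text{while}\qquad\mathcal A^{-1}=\frac1{1-\rho^2}\sum_{j\ge0}T_j\rho^j .$$
Both assertions follow by summing a geometric series. ∎

## 3. Several Algorithms

We evaluate $\gamma_*$ in three cases. In each of them $\sigma>0$ on $\Sigma$. The proof of Lemma 2.2 then supplies the parameters of Algorithm 2.1, namely $\gamma=\gamma_*$ and $\tau=X_1/X_2$ at a minimizer of $\Phi$.

**Case I: separate bounds on the four blocks.**

**Corollary 3.1.** *Let $\Omega=[\mu-d,\mu+d]+i[-s,s]$ and $\Sigma=[a,b]\times[c_a,c_b]$ satisfy Assumption 2.1, with $a>0$. Then $\gamma_*$ is the smallest positive zero of $\min_{0\le\theta\le1}\Phi$, where $\Phi$ is evaluated at these seven numbers. The functions $\ell_j$ are given by (2.6).*

*Proof.* It suffices to show that these seven numbers occur in a minimizer at $\gamma_*$. By the proof of Lemma 2.2, the ellipse of a minimizer maximizes some $J_q$, so it is $(\mu,d,s)$. The second point maximizes $p_2\sigma+c$, so it is $(b,c_b)$. The first point minimizes $p_1\sigma+c$, so it is $(a,c_a)$ if $p_1>0$.

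If $p_1=0$, the first point is $(a',c_a)$ with $a'\ge a$. Here $X_1=0$, so $\chi M_-=\beta^2$ by (2.9). Under this relation $\Phi=(\alpha M_--\beta\theta\eta)^2/M_-$, which remains zero when $\alpha$ and $\theta$ are reduced in proportion. Hence we may take $a'=a$. ∎

**Case II: $P=H$ and $Q=C$.** This is the setting of [9].

**Corollary 3.2.** *Let $s>0$ and $0<a\le b$. Consider the systems with $C$ positive definite that satisfy, in the original variables,*
$$\|H^{-1/2}SH^{-1/2}\|\le s,\qquad aC\preceq BH^{-1}B^*\preceq bC .$$
*Then $\gamma_*$ is the smallest positive root of*
$$
\Big(1-s\sinh\gamma-b\sinh^2\tfrac\gamma2\Big)\Big(1+s\sinh\gamma+a\cosh^2\tfrac\gamma2\Big)+\max\Big\{0,\ \tfrac12\sqrt{ab}\,\sinh\gamma-s\cosh\gamma\Big\}^2=0.\tag{3.1}
$$
*Let $\gamma_0$ be the positive zero of the first factor, which does not depend on $a$. Then $\gamma_*=\gamma_0$ if $\sqrt{ab}\,\tanh\gamma_0\le2s$, and $\gamma_*>\gamma_0$ otherwise.*

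*Proof.* Apply Corollary 3.1 with $\mu=1$, $d=0$ and $c_a=c_b=1$. Then $\chi=1$ and
$$\Phi=(M_--\beta^2)(M_++\alpha^2)+(\alpha\beta-\theta\eta)^2 .$$
Minimizing over $\theta$ gives (3.1). Its left side is positive for $\gamma<\gamma_0$, and it vanishes at $\gamma_0$ exactly under the stated condition. ∎

For example, let $s=1$ and $b=100$. Then $\rho_*=(1+\sqrt{2/51})^{-1}\approx0.835$ for every $a\le1.25$, while $\rho_*\approx0.639$ for $a=100$.

The memory in (2.11) matters. The class contains systems in which $S$ has eigenvectors in $\ker B$ with eigenvalues $\pm is$. On these, iteration (1.2) with $Q_1=\omega H$ and $Q_3$ a multiple of $B$ has the eigenvalues $(\omega\mp is)/(1+\omega)$, whose modulus is at least $s/\sqrt{1+s^2}$. For large $s$ it thus needs at least of order $s^2$ steps per digit, whereas $1/\gamma_*\le1/\gamma_0=O(1+s+\sqrt b)$.

**Case III: $C=0$ and general $\Omega$.**

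**Corollary 3.3.** *Let $\Omega$ satisfy Assumption 2.1, and let $\Sigma=[a,b]\times\{0\}$ with $a>0$. Then*
$$\gamma_*+2\operatorname{artanh}\Big(\sqrt{b/a}\,\tanh\frac{\gamma_*}2\Big)=\gamma_\Omega .$$
*If $1\in\Omega$, the same algorithm converges with the same factor for all $C\succeq0$ with $aI\preceq BB^*+C\preceq bI$.*

*Proof.* Here $\chi=0$, and $\Phi/\alpha^2$ is nonincreasing in $\theta$ and in $\beta/\alpha$. So we may take $\theta=1$ and $\beta/\alpha=\sqrt{b/a}\,\tanh(\gamma/2)$. As long as $\beta<\alpha$, write $\beta/\alpha=\tanh(\gamma'/2)$. Then
$$\Phi=(\alpha^2-\beta^2)\big(\mu-d\cosh(\gamma+\gamma')-s\sinh(\gamma+\gamma')\big).$$
The minimum over $\mathcal E$ first vanishes when $\gamma+\gamma'=\gamma_\Omega$.

If $1\in\Omega$, Lemma 2.3 with $A=I$ and $w=\rho$ gives $p_1\le1\le p_2$. Enlarging $\Sigma$ to $\{\sigma,c\ge0,\ a\le\sigma+c\le b\}$ then changes neither side of (2.8), and Theorem 2.1 applies. ∎

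## 4. Optimality among Preconditioned Krylov Subspace and Other Methods

A *sweep* consists of two rounds of matrix-vector products. The first round contains products with $H$, $S$ and $B^*$, and the second contains products with $B$ and $C$. A *deterministic sweep method* knows $\Omega,\Sigma,P,Q,f,g$. In each round it submits at most $\nu$ vectors simultaneously, where $\nu$ is any number independent of the dimension. These vectors, and the output, may be arbitrary functions of the answers received in earlier rounds.

Algorithm 2.1 uses one sweep per step. When $P=H$, so does iteration (1.2) with $Q_1,Q_2,Q_3$ any multiples of $H,Q,B$. The same holds for full, restarted or flexible GMRES preconditioned by that splitting, even if the parameters are chosen adaptively.

The proof below uses the classical devices of a chain with a geometrically decaying solution and an adaptively chosen basis [17, 21]. What is specific to our problem is a chain whose symbol is the matrix in (2.2).

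**Theorem 4.1.** *Under Assumption 2.1 there is $K_1>0$, depending only on $\Omega$ and $\Sigma$, with the following property. For every deterministic sweep method and every $k\ge1$, there is a system in $\mathcal P(\Omega,\Sigma)$ with $P=I$, $Q=I$ and $r\ne0$ on which the output $\tilde z$ after $k$ sweeps satisfies*
$$\|\tilde z-z\|\ge K_1\,\rho_*^k\|r\| .$$
*The dimension of this system may depend on $k$ and $\nu$.*

*Proof.* Take a minimizer of $\Phi$ at $\gamma_*$, and write $\rho=\rho_*$. By (2.4), the matrix in (2.2) has the null vector $(X_1,X_2,-\Delta)$, with $\Delta>0$.

*The matrices.* Let $N\ge k+3$, and let $u_0,\dots,u_N$ and $v_0,\dots,v_{N-1}$ be two orthonormal families in $\mathbb C^m$. With all sums over $0\le j<N$, put
$$
U=\sum u_{j+1}u_j^*,\qquad V_\pm=\tfrac12\sum v_j(u_j\pm u_{j+1})^*,\qquad V_0=I-\sum v_jv_j^*,\qquad
T=\begin{bmatrix}1&\theta&0\\-\theta&-1&0\\0&0&0\end{bmatrix}.
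$$
For $n=3m$ define
$$
A=\mu I+\tfrac{d+s}2\,T\otimes U+\tfrac{d-s}2\,(T\otimes U)^*,\qquad
B=\begin{bmatrix}\sqrt a\,V_+&-\sqrt b\,V_-&\sqrt a\,V_0\end{bmatrix},
$$
$$C=c_a(V_+V_+^*+V_0)+c_bV_-V_-^* .$$

We have $V_+V_+^*+V_-V_-^*+V_0=I$. So for a unit vector $y$, the pair $(y^*BB^*y,y^*Cy)$ is a convex combination of $(a,c_a)$ and $(b,c_b)$.

For a unit vector $\xi\in\mathbb C^3$, the number $\xi^*T\xi=|\xi_1|^2-|\xi_2|^2+2i\theta\operatorname{Im}(\bar\xi_1\xi_2)$ has modulus at most one. The contraction $U$ is a compression of a unitary matrix. Hence $T\otimes U$ is a compression of a direct sum of unimodular multiples of $T$, and its field of values lies in the unit disc. The field of values of $A$ therefore lies in the filled ellipse $(\mu,d,s)$, and (2.1) holds.

*The right-hand side.* Put
$$
x^\circ=(X_1,X_2,0)^T\otimes\sum_{j=0}^N\rho^ju_j,\qquad y^\circ=-\Delta\sum_{j=0}^{N-1}\rho^{j+1/2}v_j,\qquad z^\circ=(x^\circ,y^\circ).
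$$
Away from the two ends of the chain, the operators act on these geometric sequences as multiplication by scalars:

- $U$ and $U^*$ act as $\rho^{-1}$ and $\rho$;
- $V_+$ and $V_+^*$ both act as $\cosh(\gamma_*/2)$;
- $V_-$ and $V_-^*$ act as $\sinh(\gamma_*/2)$ and $-\sinh(\gamma_*/2)$.

So $\mathcal A$ acts there as the matrix in (2.2), and $\mathcal Az^\circ=r+r'$. The vector $r$ involves only $u_0$ and $v_0$, with coefficients independent of $N$. The vector $r'$ involves only $u_N$ and $v_{N-1}$, and $\|r'\|=O(\rho^N)$.

By Theorem 2.1, $\|\mathcal A^{-1}\|\le K_2$, so $z=\mathcal A^{-1}r$ satisfies $\|z-z^\circ\|=O(\rho^N)$. In particular $r\ne0$. Fix $N$ so large that the solution $z=(x,y)$ satisfies
$$
|v_{k+1}^*y|\ge\tfrac12\Delta\rho^{k+3/2}.\tag{4.1}
$$
This choice does not depend on $m$ or on the two families.

*The bases.* Fix $u_0$ and $v_0$, which determines $r$. We choose the other vectors while the method runs. Each new vector is taken orthogonal to the earlier members of its family, and to all $\mathbb C^m$-components of all vectors submitted so far, including those of the current round. This is possible if $m$ is large in terms of $N$, $k$ and $\nu$.

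Suppose that $u_0,\dots,u_j$ and $v_0,\dots,v_j$ are fixed at the start of sweep $j+1$. In its first round we choose $u_{j+1}$. The requested products with $H$, $S$ and $B^*$ then depend only on $u_0,\dots,u_{j+1}$ and $v_0,\dots,v_j$. In its second round we choose $v_{j+1}$. The requested products with $B$ and $C$ then depend only on $u_0,\dots,u_{j+1}$ and $v_0,\dots,v_{j+1}$. Thus every answer is consistent with all later choices.

After $k$ sweeps the method returns $\tilde z=(\tilde x,\tilde y)$. Choose the remaining vectors by the same rule, and also orthogonal to $\tilde y$. Then $v_{k+1}^*\tilde y=0$, and (4.1) proves the theorem with $K_1=\Delta\rho^{3/2}/(2\|r\|)$. ∎

Theorems 2.1 and 4.1 together force $\gamma=\gamma_*$ in Lemma 2.2, and they give the main result.

**Corollary 4.1.** *Under Assumption 2.1, the smallest worst-case value of $\|\tilde z-z\|/\|r\|$ on $\mathcal P(\Omega,\Sigma)$ that a deterministic method can reach in $k$ sweeps lies between $K_1\rho_*^k$ and $K_2\rho_*^k$. Algorithm 2.1 attains the optimal convergence factor $\rho_*$.*

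## 5. Conclusion

For non-Hermitian generalized saddle point problems described by two convex sets as in Assumption 2.1, the optimal convergence factor per sweep is given by (2.2) and (2.3). A multistep GLHSS iteration with bounded memory and no inner products attains it. Krylov acceleration, block products and adaptive parameters cannot improve it in the worst case.

The results assume exact arithmetic, known sets $\Omega$ and $\Sigma$, and separate products with $H$ and $S$; the last requirement is harmless when $P=H$. They concern the worst case over all dimensions, so a Krylov method may still be faster on an individual problem. We have not optimized the parameters within the smaller one-step family (1.2). Randomized methods, sets $\Omega$ without symmetry, and non-Hermitian $C$ are not covered.
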